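# Thermal Min-Max Games without Replicas: A Universal Free Energy and a Heavy-Tail Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Thermal min-max games assign a separate temperature to each player of a zero-sum game. For large Gaussian games, Ichikawa derived the typical free energy by a nested replica calculation, conditional on an analytic continuation and a replica ansatz. We prove this value at all temperatures and aspect ratios, and for every i.i.d. payoff law with mean zero and finite variance. It is attained at the unique stationary point of a six-parameter functional. We also find a transition at equal temperatures. The maximizer's weights have a power-law tail, and their self-overlap stays bounded exactly when the minimizer is the more rational player. Otherwise the original twelve replica equations have no finite solution, although the reduced formula remains exact. The method extends to general priors and yields the Nash value of rectangular finite-variance games.

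## 1 Introduction

Zero-sum matrix games are the basic model of decisions made against an adversary. The minimax theorem guarantees a value, but says little about large games drawn at random or about players who optimize only approximately. Berg and Engel [3] studied the first question with the replica method. Ichikawa [1], building on [2], combined the two in *thermal min-max games*, where the players sample mixed strategies from nested Boltzmann distributions.

The main result of [1], Claim 5.1, expresses the limiting free energy of a Gaussian game as a saddle point in twelve parameters. It assumes a replica ansatz and two analytic continuations. Its proof, the existence and uniqueness of the saddle point, and non-Gaussian payoffs are left open.

The minimizer's Gibbs measure is log-concave, so the rigorous theory of the perceptron [8, 9, 11] is a natural starting point. That theory relies on a spherical constraint or a quadratic confinement, and a simplex provides neither. This matters: on half of the temperature plane, a typical strategy of the maximizer escapes every Euclidean ball of the natural radius.

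We add a small regularization, solve the regularized Gaussian game by the method of characteristics, and transfer the solution to other payoff laws. We then remove the regularization by showing that each player can punish a concentrated opponent.

**Contributions.**

- **A proof of the free-energy formula, with universality.** The formula holds at all positive temperatures, assuming only two moments. Its stationary point exists and is unique (Theorem 1).
- **A transition at equal temperatures.** We identify the law of the maximizer's weights and determine exactly when the self-overlap used in [1] is finite (Theorem 2).
- **The perfectly rational limit.** The temperatures may tend to zero in any order. The limit corrects a prefactor in Claim 5.4 of [1] (Theorem 3).
- **General priors.** The method covers log-concave priors for the minimizer, priors without any convexity for the maximizer, and structured mean payoffs (Theorem 4).

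## 2 Problem Setting

**Scaled game.** Let $N,M\to\infty$ with $N/M\to\gamma\in(0,\infty)$, and put $L=\sqrt{NM}$. The strategy sets are
$$\mathcal X_N=\{x\ge0:\mathbf 1\cdot x=N\},\qquad \mathcal Y_M=\{y\ge0:\mathbf 1\cdot y=M\}.$$
The matrix $C\in\mathbb R^{N\times M}$ has i.i.d. entries from a fixed law with mean $0$ and variance $1$. With $G=C^\top/\sqrt L$ and $\sigma>0$, the payoff is $E(x,y)=\sqrt\sigma\,y\cdot Gx$. The Nash value is $E_0=\min_x\max_yE(x,y)$.

**Thermal play.** Fix $\beta_{\max},\beta_{\min}>0$ and write
$$\beta=\sqrt\sigma\beta_{\max},\quad r=\beta_{\min}/\beta_{\max},\quad \mu=r\beta,\quad n_x=\gamma^{1/2},\quad n_y=\gamma^{-1/2}.$$
For priors $p_0,q_0$, define
$$V(u)=r\log\int e^{\beta y\cdot u}q_0(dy),\qquad Z=\int e^{-V(Gx)}p_0(dx),\qquad F=-\frac{\log Z}{\beta_{\min}}.$$
The minimizer draws $X$ from $Z^{-1}e^{-V(Gx)}p_0(dx)$. The maximizer then draws $Y$ with weight $e^{\beta y\cdot GX}q_0(dy)$. Brackets $\langle\cdot\rangle$ denote the average over this sampling.

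Until Section 4 the priors are uniform and normalized as in [1]: $p_0(dx)=\delta(N-\mathbf 1\cdot x)\,dx$, and likewise for $q_0$. We write $|\cdot|$ for the Euclidean norm. The letters $K,c$ denote positive constants independent of $L$, which may change from line to line.

## 3 Typical Behavior in Finite-Variance Thermal Games

For $\theta=(a,b,q,\Delta)\in(0,\infty)^4$, let $P(\theta)=\frac12[a(q+\Delta)-b\Delta]$. For $m,\ell\in\mathbb R$ and independent standard Gaussians $z,\eta$, set
$$\begin{aligned}
g(\theta,m,\ell)=P(\theta)&+n_x\Big[\mathbb E_z\log\int_0^\infty e^{-ax^2/2+(m+\sqrt b z)x}dx-m\Big]\\
&+n_y\Big[\mathbb E_z\log\mathbb E_\eta\big(\beta(\ell-\sqrt qz-\sqrt\Delta\eta)\big)_+^r-\mu\ell\Big].
\end{aligned}\tag{1}$$
Given $z$, let $\langle\cdot\rangle_z$ and $\operatorname{Var}_z$ refer to the following one-site densities on $(0,\infty)$:
$$\rho^x_z(x)\propto e^{-ax^2/2+(m+\sqrt bz)x},\qquad \rho^w_z(w)\propto w^re^{-(w-\ell+\sqrt qz)^2/(2\Delta)}.\tag{2}$$
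The variable $w$ is the gap between a threshold $\ell$ and the payoff of one column. Put $\bar x=\langle x\rangle_z$ and $\bar y=\langle1/(\beta w)\rangle_z$. After integration by parts, the stationarity conditions for $g$ read
$$\begin{gathered}
\mathbb E\bar x=\mathbb E\bar y=1,\qquad q=n_x\mathbb E\bar x^2,\qquad \Delta=n_x\mathbb E\operatorname{Var}_zx,\\
b=n_y\mu^2\,\mathbb E\bar y^2,\qquad a=n_y\mathbb E\big[\Delta^{-1}-\Delta^{-2}\operatorname{Var}_zw\big].
\end{gathered}\tag{3}$$
All proofs are in the appendices.

**Theorem 1.** *For all $\sigma,\gamma,\beta_{\max},\beta_{\min}>0$, system (3) has exactly one solution, and this solution depends smoothly on the parameters. Let $g^\star$ be the value of $g$ there. For every entry law with mean $0$ and variance $1$,*
$$\frac FL\to\nu:=-\frac{g^\star}{\beta_{\min}},\qquad \frac{\langle E(X,Y)\rangle}L\to\sqrt\sigma\,n_y\Big(\ell-\frac1\beta\Big)$$
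*in probability. For Gaussian entries, $F/L\to\nu$ also in $L^1$.*

To compare with Claim 5.1 of [1], make the following substitutions in its functional:
$$\begin{gathered}k=-r,\quad\hat Q_x=a,\quad \hat\chi_x=b,\quad m_x=m,\quad q_x=q/n_x,\quad Q_x=(q+\Delta)/n_x,\\
\hat Q_y=0,\quad\hat\chi_0=\beta^2q,\quad\hat\chi_1=\beta^2\Delta,\quad m_y=-\beta\ell.\end{gathered}$$
The remaining parameters $Q_y,q_1,q_0$ cancel, and the result is (1). Theorem 1 therefore confirms the predicted value.

### 3.1 A Transition at Equal Temperatures

At the solution of (3), let $W$ have density $\mathbb E_z\rho_z^w$. Let $\mathcal E$ be an independent unit exponential variable, and put $Y_\infty=\mathcal E/(\beta W)$.

**Theorem 2.** *In the setting of Theorem 1, the following hold under the joint law of $(C,X,Y)$.*

1. *The empirical law of $Y_1,\dots,Y_M$ converges weakly in probability to the law of $Y_\infty$. Moreover, $\mathbb P(Y_\infty>y)\sim c\,y^{-1-\beta_{\min}/\beta_{\max}}$ as $y\to\infty$.*
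2. *If $\beta_{\min}\le\beta_{\max}$, then $|Y|^2/M\to\infty$ in probability.*
3. *If $\beta_{\min}>\beta_{\max}$, then $|Y|^2/M$ is bounded in probability.*

With the one-site domain $[0,\infty)$ prescribed in [1], its Proposition 5.2 requires $Q_y=2q_1=2\mathbb E(\beta W)^{-2}$. For $r>1$ this is finite, and one more integration by parts turns its equations into (3). For $r\le1$ it is infinite at every parameter value, so the twelve equations have no finite solution. This region contains the ordered zero-temperature limit of [1]. The free energy itself is smooth across $r=1$.

### 3.2 Perfect Rationality: The Zero-Temperature Limit

Let $\Phi$ be the standard normal distribution function, and let $Q(\alpha)=\mathbb E(z+\alpha)_+^2/(\mathbb E(z+\alpha)_+)^2$.

**Theorem 3.** *The equations*
$$\Phi(\alpha_y)=\gamma\Phi(\alpha_x),\qquad\gamma^{1/2}\alpha_x\sqrt{Q(\alpha_y)}+\alpha_y\sqrt{Q(\alpha_x)}=0\tag{4}$$
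*have a unique solution. Put $\nu_0=\sqrt\sigma\,\gamma^{1/4}\alpha_x\sqrt{Q(\alpha_y)}$. For every entry law with mean $0$ and variance $1$, $E_0/L\to\nu_0$ in probability. If $\beta_*=\min(\beta_{\max},\beta_{\min})\ge2$, then*
$$|\nu-\nu_0|\le K(\sigma,\gamma)\,\frac{\log\beta_*}{\beta_*}.$$

Equations (4) are those of Claim 5.4 in [1]. The value printed there is $\frac12(\gamma^{1/2}+\gamma^{-1/2})\nu_0$, which differs from the true limit when $\gamma\ne1$.

## 4 General Priors and Structured Payoffs

Let $\mathcal B_n=\{v\in\mathbb R^n:\mathbf 1\cdot v=0,\ \|v\|_\infty\le1/4\}$. Call a prior on the simplex *regular* if its mass is at most $e^{KL}$ and it dominates $e^{-KL}$ times the uniform prior on $\mathbf 1+2\mathcal B_n$. Dirichlet and entropic priors are regular.

Add to $G$ a deterministic matrix $A$ whose absolute row and column sums are at most $K$. Thus
$$V(x,u)=r\log\int e^{\beta y\cdot(Ax+u)}q_0(dy),\qquad Z=\int e^{-V(x,Gx)}p_0(dx).$$
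For independent standard Gaussian vectors $h,z,\eta$ and $t\in[0,1]$, define
$$Z_{t,\theta}=\int p_0(dx)\,\mathbb E_\eta\exp\Big(-V(x,\sqrt tGx+\sqrt qz+\sqrt\Delta\eta)-\frac a2|x|^2+\sqrt b\,h\cdot x\Big).\tag{5}$$
At $t=0$ this involves no random matrix.

**Theorem 4.** *Let $p_0,q_0$ be regular, let $p_0$ be log-concave, and let $C$ be Gaussian. Suppose that $L^{-1}\mathbb E\log Z_{0,\theta}\to\psi(\theta)$ on $(0,\infty)^4$, as always holds along a subsequence. Then $\psi$ is $C^1$. For every $\varepsilon>0$, the function*
$$S_\varepsilon(\theta)=\psi(\theta)+P(\theta-\varepsilon\mathbf 1)$$
*has exactly one stationary point $\theta^\varepsilon$, and*
$$L^{-1}\log Z\to\lim_{\varepsilon\downarrow0}S_\varepsilon(\theta^\varepsilon)\quad\text{in }L^1.$$
*If $A=0$ and both priors are permutation invariant, the same limit holds in probability for every entry law with mean $0$ and variance $1$.*

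The proof shows that the free energy of (5) solves a Hamilton–Jacobi equation in the limit. Log-concavity bounds its second derivatives, so characteristics cannot cross. This gives both the formula and the uniqueness of $\theta^\varepsilon$.

## 5 Related Work

**Random zero-sum games.** The replica analysis of perfectly rational games goes back to [3]. Cosson and Massoulié [4] proved bounds on the value of Gaussian games. Zhou [5] obtained limit laws for the value, supports and weights of square games with symmetric finite-variance entries. The Gaussian case of the value in Theorem 3 is also within reach of the convex Gaussian min-max theorem [6]. Bosch [7] uses nested Gibbs measures to prove Gordon-type comparison inequalities. None of these works computes the thermal free energy on simplices.

**Log-concave Gibbs measures.** Overlap concentration through log-concavity is due to Shcherbina and Tirozzi [8]; see also [9, 10]. The closest rigorous formula is that of Camilli, Contucci and Mingione [11]. It assumes Gaussian disorder, quadratic confinement and a separable utility with two bounded derivatives. The uniform game has no quadratic confinement, and its effective utility is $r\log w$.

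**Borrowed techniques.** The interpolation (5) is the usual one for perceptrons, as in [11]. The Hamilton–Jacobi viewpoint follows Mourrat [13], and Chen and Mourrat [12] apply it to perceptrons. Lemma A.1 is in the spirit of Mendelson's small-ball method [15]. Appendix C builds on the Lindeberg principle [14]. Lemma D.3 is a version of the improved Poincaré inequality of Cordero-Erausquin, Fradelizi and Maurey [16].

## 6 Conclusion

The nested replica calculation gives the correct free energy of thermal games at all temperatures and for all finite-variance payoff laws. Its description of the maximizer by finite overlaps is possible only when $\beta_{\min}>\beta_{\max}$. We have not identified the empirical law of the minimizer's weights. For $\beta_{\min}>\beta_{\max}$, we prove tightness of $|Y|^2/M$ but not its convergence to $\mathbb EY_\infty^2$. Both questions remain open.

## References

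[1] Y. Ichikawa. Thermal min-max games: unifying bounded rationality and typical-case equilibrium. arXiv:2602.14858.

[2] Y. Ichikawa, K. Hukushima. Statistical mechanics of min-max problems. arXiv:2409.06053.

[3] J. Berg, A. Engel. Matrix games, mixed strategies, and statistical mechanics. *Phys. Rev. Lett.* 81, 1998.

[4] R. Cosson, L. Massoulié. The value of random zero-sum games. arXiv:2601.07759.

[5] H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719.

[6] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[7] D. Bosch. A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.

[8] M. Shcherbina, B. Tirozzi. Rigorous solution of the Gardner problem. *Comm. Math. Phys.* 234, 2003.

[9] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.

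[10] J. Barbier, D. Panchenko, M. Sáenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. arXiv:2009.12939.

[11] F. Camilli, P. Contucci, E. Mingione. The replica-symmetric formula for the Shcherbina–Tirozzi model. arXiv:2612.04291.

[12] H.-B. Chen, J.-C. Mourrat. On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870.

[13] J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* 4, 2021.

[14] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2006.

[15] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.

[16] D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 2004.

[17] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

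[18] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[19] S. Karlin, F. Proschan, R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11, 1961.

[20] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Removing the Regularization

The standard facts (P1)–(P4) used below are stated in Appendix G.

We prove Theorem 4 in slightly greater generality. Call $(p_0,V)$ *admissible* if $p_0$ is regular and log-concave, $V$ is finite and jointly convex, and
$$V(x,u)\ge\mu\max_{y\in\mathbf 1+\mathcal B_M}y\cdot u-KL\qquad(x\in\mathcal X_N),\tag{A.1}$$
$$V(x,u)\le\mu M\max_ju_j+KL\qquad(x\in\mathbf 1+2\mathcal B_N).\tag{A.2}$$
The games of Theorem 4 are admissible. For (A.1), restrict the integral defining $V$ to $y+\mathcal B_M$ and apply Jensen's inequality. This set is symmetric about $y$ and has volume at least $e^{-KL}$, and $|y\cdot Ax|\le KL$. For (A.2), use the bound on the mass of $q_0$ and $\|Ax\|_\infty\le K$.

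**Lemma A.1.** *There is $c_0>0$ such that, for every $\delta>0$, the following bounds hold with some $K=K(\delta)$ and with probability at least $1-\delta$ for large $L$:*
$$\begin{aligned}
\max_{y\in\mathbf 1+\mathcal B_M}y\cdot Gx&\ge c_0\sqrt L|x|-KL&&\text{for all }x\in\mathcal X_N,\\
\min_{x\in\mathbf 1+\mathcal B_N}y\cdot Gx&\le KL-c_0\sqrt L|y|&&\text{for all }y\in\mathcal Y_M,\\
\|G\|_F^2&\le KL.
\end{aligned}$$

*Proof.* Let $G_j$ be the rows of $G$. Pairing the coordinates of $y$ shows that the first maximum is at least
$$\Gamma(x)=\mathbf 1\cdot Gx+\tfrac14\sum_{j\le M/2}|(G_{2j}-G_{2j-1})\cdot x|.$$
For i.i.d. symmetric variables $\xi_i$, the inequalities of Khintchine and Jensen give $\mathbb E|\sum x_i\xi_i|\ge c|x|\,\mathbb E|\xi_1|$. Hence $\mathbb E\Gamma(x)\ge2c_0\sqrt L|x|$ for some $c_0>0$.

Let $T_R=\{x\ge0:\mathbf 1\cdot x\le N,\ |x|\le R\sqrt L\}$. By symmetrization and contraction, $\mathbb E\sup_{T_R}|\Gamma-\mathbb E\Gamma|$ is bounded by a constant times the sum of two terms of the form $\mathbb E\sup_{T_R}|v\cdot x|$. Here $v=G^\top\mathbf 1$ or $v=\sum_j\pm(G_{2j}-G_{2j-1})$, with independent random signs.

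Each coordinate of $v$ is a normalized sum of i.i.d. centered variables of finite variance. Its square is therefore uniformly integrable in $L$. Splitting the coordinates at height $\sqrt R$ gives
$$\mathbb E\sup_{T_R}|v\cdot x|\le\sqrt RN+R\sqrt L\,\big(N\,\mathbb E(|v_1|-\sqrt R)_+^2\big)^{1/2}=o(R)L\qquad(R\to\infty).$$
For large $R$, Markov's inequality now gives $\Gamma(x)\ge2c_0\sqrt L|x|-c_0RL$ on $T_R$, with probability at least $1-\delta/3$.

If $x\in\mathcal X_N$ and $|x|>R\sqrt L$, rescale $x$ to have norm $R\sqrt L$. Homogeneity then gives $\Gamma(x)\ge c_0\sqrt L|x|$. This proves the first bound. The second is the first applied to $-G^\top$, and the third follows from Markov's inequality. ∎

For $\omega\in\mathbb R^M$, write $Z(\omega)=\int e^{-V(x,Gx+\omega)}p_0(dx)$. This function is log-concave by (P1).

**Lemma A.2.** *Let $(p_0,V)$ be admissible and let $G$ satisfy the bounds of Lemma A.1.*

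1. *The function $\log Z(\omega)$ is $K\sqrt L$-Lipschitz on $|\omega|\le c_0\sqrt L/2$.*
2. *If $\varepsilon$ is small, $\theta\in[0,\varepsilon]^4$ and $|h|^2+|z|^2\le2(N+M)$, then $|\log Z_{1,\theta}-\log Z|\le K\sqrt\varepsilon L$. Here $K$ does not depend on $\varepsilon$.*

*Proof.* Let $\mathcal D=\{v\in\mathcal B_N:\|Gv\|_\infty\le1\}$. We first show that, for every matrix $G$,
$$\operatorname{Vol}\mathcal D\ge\exp\big(-K(L+\|G\|_F^2)\big).\tag{A.3}$$
By permutation symmetry, a uniform point $v$ of $\frac12\mathcal B_N$ has covariance at most the identity. Thus $|Gv|^2\le2\|G\|_F^2$ with probability at least $1/2$. This ball meets at most $\exp(K(L+\|G\|_F^2))$ unit lattice cubes. Two points mapped to the same cube differ by an element of $\mathcal D$, so (A.3) follows by pigeonhole.

Let $|\omega|\le c_0\sqrt L$. Lemma A.1 and the minimax theorem give $x^0\in\mathbf 1+\mathcal B_N$ with $\max_j(Gx^0+\omega)_j\le K$. Integrating over $x^0+\mathcal D$ and using (A.2), we get $Z(\omega)\ge e^{-KL}$. On the other hand, (A.1) and Lemma A.1 give, for every $\omega$,
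$$\int e^{\mu c_0\sqrt L|x|-V(x,Gx+\omega)}p_0(dx)\le e^{KL+K\sqrt L|\omega|}.\tag{A.4}$$
The concave function $\log Z(\omega)$ is therefore bounded in absolute value by $KL$ on the ball of radius $c_0\sqrt L$. This proves part 1.

On that ball, the Gibbs measure of $Z(\omega)$ satisfies $\langle e^{\mu c_0\sqrt L|x|}\rangle_\omega\le e^{KL}$, and hence $\langle|x|^2\rangle_\omega\le KL$. Using Hölder's inequality for the upper bound and Jensen's for the lower bound, we obtain
$$\big|\log\langle e^{-a|x|^2/2+\sqrt bh\cdot x}\rangle_\omega\big|\le K\sqrt\varepsilon L.$$
Now $Z_{1,\theta}$ is the $\eta$-average of $Z(\omega)$ times this bracket, with $\omega=\sqrt qz+\sqrt\Delta\eta$. By (A.4), we can fix $R$ so that the region $|\eta|>R\sqrt L$ has probability at most $1/2$ and contributes at most $Z$. Outside this region $|\omega|\le K\sqrt{\varepsilon L}$, and part 1 completes the proof. ∎

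## B The Regularized Gaussian Game

In this appendix, constants are uniform for $t\in[0,1]$ and $\theta$ in compact subsets of $(0,\infty)^4$. Brackets denote the Gibbs measure on $(x,\eta)$ defined by (5). It satisfies (P2) in the coordinates $(\sqrt a\,x,\eta)$.

To differentiate in the parameters or the disorder, we change variables from $\eta$ to $u=\sqrt tGx+\sqrt qz+\sqrt\Delta\eta$. The exponent becomes
$$\mathcal H=-V(x,u)-\frac{|u-\sqrt tGx-\sqrt qz|^2}{2\Delta}-\frac M2\log(2\pi\Delta)-\frac a2|x|^2+\sqrt b\,h\cdot x.$$
No derivative then falls on $V$. We write $\zeta=\eta/\sqrt\Delta$.

### B.1 Moment Bounds

Put $\mathcal R=L+\|G\|_F^2+|G\mathbf 1|^2+|G^\top\mathbf 1|^2+|h|^2+|z|^2$. For every $G$,
$$|\log Z_{t,\theta}|+\langle|x|^2+|\eta|^2\rangle\le K\mathcal R.\tag{B.1}$$
Indeed, Jensen's inequality on $(x,u)\in(\mathbf 1+\mathcal B_N)\times[0,1]^M$ gives $Z_{t,\theta}\ge e^{-K\mathcal R}$. Using $V\ge\mu\mathbf 1\cdot u-KL$ and completing squares gives
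$$Z_{t,\theta}\,\langle e^{(a|x|^2+|\eta|^2)/4}\rangle\le e^{K\mathcal R}.$$
Another use of Jensen's inequality yields (B.1). The argument also applies when $b=q=0$.

By (P2), we also have $\langle|x|^4+|\eta|^4\rangle\le K\mathcal R^2$. For subgaussian entries, all moments of $\mathcal R/L$ are bounded. These bounds justify the differentiations and integrations by parts below.

### B.2 The Hamilton–Jacobi Equation

Let $C$ be Gaussian and set $f_L(t,\theta)=L^{-1}\mathbb E\log Z_{t,\theta}$. Define $\hat\theta_L=(\hat a,\hat b,\hat q,\hat\Delta)$ by
$$\begin{aligned}\hat a&=\tfrac1L\mathbb E\big[M/\Delta-\langle|\zeta-\langle\zeta\rangle|^2\rangle\big],&\hat b&=\tfrac1L\mathbb E|\langle\zeta\rangle|^2,\\
\hat q&=\tfrac1L\mathbb E|\langle x\rangle|^2,&\hat\Delta&=\tfrac1L\mathbb E\langle|x-\langle x\rangle|^2\rangle.\end{aligned}$$
All four quantities are nonnegative, the first by (P2).

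**Lemma B.1.** *We have*
$$\nabla_\theta f_L=-\nabla P(\hat\theta_L),\qquad\|\nabla_\theta^2f_L\|\le K,\qquad|\partial_tf_L+P(\hat\theta_L)|\le KL^{-1/2}.$$

*Proof.* The derivatives of $\mathcal H$ in $a,b,q,\Delta$ are, respectively,
$$-\frac{|x|^2}2,\qquad\frac{h\cdot x}{2\sqrt b},\qquad\frac{z\cdot\zeta}{2\sqrt q},\qquad\frac{|\zeta|^2-M/\Delta}2.$$
Gaussian integration by parts gives $\nabla_\theta f_L=\frac12(-\hat q-\hat\Delta,\ \hat\Delta,\ -\hat a,\ \hat b-\hat a)$, which is the first claim.

By (P2) and (B.1), each of these four functions has Gibbs variance at most $K\mathcal R$. The Gibbs averages of the second derivatives of $\mathcal H$ are also at most $K\mathcal R$ in absolute value. This proves the Hessian bound.

Integration by parts in $G$ gives, with superscripts denoting independent Gibbs samples,
$$\partial_tf_L=\frac1{2L^2}\mathbb E\big\langle|x^1|^2(|\zeta^1|^2-M/\Delta)-(x^1\cdot x^2)(\zeta^1\cdot\zeta^2)\big\rangle.\tag{B.2}$$
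Let $O$ be $|x^1|^2$ or $x^1\cdot x^2$. Its Gibbs variance is at most $K\mathcal R$. In a unit direction $(\dot C,\dot h,\dot z)$, the derivative of $\mathcal H$ satisfies
$$\dot{\mathcal H}=\sqrt{t/L}\,\zeta\cdot\dot C^\top x+\sqrt b\,\dot h\cdot x+\sqrt q\,\dot z\cdot\zeta,\qquad\operatorname{Var}\dot{\mathcal H}\le K\mathcal R/L,\tag{B.3}$$
again by (P2). The gradient of $\langle O\rangle$ in the disorder thus has squared norm at most $K\mathcal R^2/L$. By (P4), the total variance of $O$ is at most $KL$.

The $\zeta$-factors in (B.2) have second moment at most $KL^2$. By Cauchy–Schwarz, we may replace $O$ by its mean at a cost of $KL^{-1/2}$. The result is $\frac12[(\hat q+\hat\Delta)(\hat b-\hat a)-\hat q\hat b]=-P(\hat\theta_L)$. ∎

Since $|\langle\dot{\mathcal H}\rangle|\le K\mathcal R/\sqrt L$, (P4) also gives
$$\operatorname{Var}\log Z_{t,\theta}\le KL.\tag{B.4}$$

### B.3 Characteristics

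**Proposition B.2.** *If $f_L(0,\cdot)\to\psi$, then $S_\varepsilon$ has a unique stationary point $\theta^\varepsilon$ for each $\varepsilon>0$, and $f_L(1,\varepsilon\mathbf 1)\to S_\varepsilon(\theta^\varepsilon)$.*

*Proof.* By Arzelà–Ascoli, every subsequence of $f_L$ has a further subsequence converging locally uniformly to some $f$. The Hessian bound makes the $\theta$-gradients converge locally uniformly too. The quadratic form $P$ is nondegenerate, so $\hat\theta_L$ converges to a continuous nonnegative field $\hat\theta(t,\theta)$ that is locally Lipschitz in $\theta$. Thus $f$ is $C^1$, with
$$\nabla_\theta f=-\nabla P(\hat\theta),\qquad\partial_tf=-P(\hat\theta).$$

Let $\theta(t)$ solve $\theta'=-\hat\theta(t,\theta)$. Because $P$ is quadratic, for small $v$,
$$\frac d{dt}\big[f(t,\theta(t)+v)-f(t,\theta(t))\big]=-P\big(\hat\theta(t,\theta(t)+v)-\hat\theta(t,\theta(t))\big)=O(|v|^2).$$
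Integrating in $t$ and letting $v\to0$ shows that $\nabla_\theta f$ is constant along the curve. Hence $\hat\theta$ is constant too, the curve is a straight line, and $\frac d{dt}f(t,\theta(t))=P(\hat\theta)$.

Run this line backward from $\theta(1)=\varepsilon\mathbf 1$. Since $\hat\theta\ge0$, it stays in $(0,\infty)^4$ and reaches a point $\theta^\varepsilon$ with
$$\theta^\varepsilon-\varepsilon\mathbf 1=\hat\theta(0,\theta^\varepsilon).$$
This is exactly the stationarity equation for $S_\varepsilon$. Integration along the line gives $f(1,\varepsilon\mathbf 1)=S_\varepsilon(\theta^\varepsilon)$.

Conversely, the line started from any stationary point $\theta$ is the segment from $\theta$ to $\varepsilon\mathbf 1$, which lies in $(0,\infty)^4$. Therefore $\theta=\varepsilon\mathbf 1+\hat\theta(1,\varepsilon\mathbf 1)$, proving uniqueness. The value $S_\varepsilon(\theta^\varepsilon)$ depends only on $\psi$, so the whole sequence converges. ∎

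## C Universality and Proof of Theorem 4

Fix $\varepsilon>0$. In Lemma C.1, constants may depend on $\varepsilon$. Let $\phi(C)=\log Z_{1,\theta}$ at $\theta=(\varepsilon,0,0,\varepsilon)$, and let $s_L$ be the mean of $\phi/L$ for Gaussian entries.

Let $\tilde C$ have the entries $C_{ij}1\{|C_{ij}|\le L\}$, recentered. Finite variance gives $L^2\,\mathbb P(|C_{11}|>L)\to0$. So, with probability tending to one, $\tilde C-C$ is a constant matrix with entries $O(1/L)$.

**Lemma C.1.** *Let $(p_0,V)$ be admissible and invariant under permutations of the coordinates of $x$ and of $u$. Then $\phi(\tilde C)/L-s_L\to0$ in probability.*

*Proof.* **One entry.** Vary $T=G_{ji}$ while keeping the other entries fixed. Put $p=(\sqrt\varepsilon x_i,\eta_j)$ and $B(T)=1+|\langle p\rangle|^2$. Then
$$\phi'=\langle x_i\zeta_j\rangle,\qquad\phi''=\operatorname{Var}(x_i\zeta_j)-\langle x_i^2\rangle/\varepsilon.\tag{C.1}$$
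By (P2), $|\phi'|+|\phi''|\le KB$ and $|\partial_T\langle p\rangle|\le K\sqrt B$. Thus $|B'|\le KB$, and $B(T)$ is comparable to $B(0)$ for $|T|\le1$.

For $|T|>1$ we use the exact identity
$$e^{\phi(T)-\phi(0)}=\big\langle e^{(|p|^2-|U_Tp|^2)/2}\big\rangle_{T=0},\qquad U_Tp=(p_1,\,p_2-Tp_1/\varepsilon).$$
Jensen's inequality bounds its logarithm below by $-KT^2B(0)$. For the upper bound, note that $|U_Tp|^2\ge\kappa|p|^2$ with $\kappa=c/T^2<1$. Write $e^{(1-\kappa)|p|^2/2}$ as a Gaussian average of exponentials of linear functions and apply (P2):
$$\langle e^{(1-\kappa)|p|^2/2}\rangle\le\kappa^{-1}e^{|\langle p\rangle|^2/(2\kappa)}.$$
Consequently,
$$|\phi(T)-\phi(0)|\le KT^2B(0)\qquad(|T|>1).\tag{C.2}$$

**Reduction to smooth laws.** Realize the entry law as that of a function $\xi$ of one standard Gaussian variable. Given $\delta>0$, choose a bounded smooth Lipschitz function $\xi'$ of that variable, with mean $0$, variance $1$ and $\|\xi-\xi'\|_2\le\delta$. Let $C'$ have i.i.d. entries distributed as $\xi'$, and let $\tilde\xi$ be the truncated and recentered $\xi$.

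Take $\Xi(s)=1-e^{-(s-s_L)^2}$ and $D(T)=L\,\Xi(\phi(T)/L)$. Put $B^*=B+B^2/L$. For $|T|\le1$ we have $|D''(T)|\le KB^*(0)$. Together with (C.2), this shows that the remainder $R(T)=D(T)-D(0)-TD'(0)$ satisfies
$$|R(T)-R(T')|\le KB^*(0)\Big(|T-T'|(|T|+|T'|)+(T^2+T'^2)1\{|T|\vee|T'|>1\}\Big).$$
Both $\tilde\xi$ and $\xi'$ are centered. Averaging over this one entry therefore gives
$$\big|\mathbb ED(\tilde\xi/\sqrt L)-\mathbb ED(\xi'/\sqrt L)\big|\le KB^*(0)\,(\delta+o(1))/L.\tag{C.3}$$

Now draw each entry independently from the law of $\tilde\xi$ with probability $s$, and from that of $\xi'$ otherwise. The $s$-derivative of $L\,\mathbb E\Xi(\phi/L)$ is the sum over $(i,j)$ of the expected differences in (C.3).

For large $L$ these entries have fourth moment at most $KL^2$. Expanding the squares in $\mathcal R$ then gives $\mathbb E\mathcal R^2\le KL^2$, with $K$ independent of $\delta$. The event $|G_{ji}|\le1$ has probability at least $1/2$ and is independent of $B_{ij}^*(0)$. Hence, by (B.1),
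$$\sum_{ij}\mathbb EB^*_{ij}(0)\le K\sum_{ij}\mathbb EB^*_{ij}(G_{ji})\le K\,\mathbb E[L\mathcal R+\mathcal R^2]\le KL^2.$$
Integrating in $s$ yields
$$|\mathbb E\Xi(\phi(\tilde C)/L)-\mathbb E\Xi(\phi(C')/L)|\le K\delta+o(1).\tag{C.4}$$

**Comparison with the Gaussian law.** Write $\xi'=\Upsilon(\mathsf g)$ with $\mathsf g$ standard Gaussian, and put
$$\tau=\Upsilon'(\mathsf g)\,e^{\mathsf g^2/2}\int_{\mathsf g}^\infty\Upsilon(v)e^{-v^2/2}dv.$$
This variable is bounded. Integration by parts gives $\mathbb E[\xi'k(\xi')]=\mathbb E[\tau k'(\xi')]$ for smooth $k$, and in particular $\mathbb E\tau=1$.

Let $C''$ be an independent Gaussian matrix. Along $\sqrt s\,C'+\sqrt{1-s}\,C''$,
$$\frac d{ds}\mathbb E\phi=\frac1{2L}\mathbb E\sum_{ij}(\tau_{ij}-1)\big\langle(x^1_i)^2((\zeta^1_j)^2-1/\varepsilon)-x_i^1x_i^2\zeta_j^1\zeta_j^2\big\rangle.$$
The sum is an average of bilinear forms in the matrix $(\tau_{ij}-1)$. Its absolute value is therefore at most
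$$K\,\|(\tau_{ij}-1)\|_{\rm op}\,\langle L+\|x\|_4^4+\|\zeta\|_4^4\rangle.$$
The operator norm has second moment at most $KL$ by (P4).

By permutation invariance and (B.1), the means of $\langle x_i\rangle$ and $\langle\zeta_j\rangle$ are bounded. Their gradients in the underlying Gaussian variables have squared norm at most $K\mathcal R/L$. This follows from (B.3) and (P2), since the explicit dependence of $\zeta_j$ on $C$ adds only a term of size $K|\langle x\rangle|/\sqrt L$. By (P4), their eighth moments are bounded. By (P2), the last bracket then has second moment at most $KL^2$.

Thus $|\mathbb E\phi(C')-Ls_L|\le K\sqrt L$, where $K$ may depend on $\Upsilon$. Bound (B.4) holds for $C'$ because $\Upsilon$ is Lipschitz. Hence $\mathbb E\Xi(\phi(C')/L)\to0$. Letting $\delta\to0$ in (C.4) proves the lemma. ∎

**Proof of Theorem 4, for admissible pairs.** For Gaussian entries, Lemma A.2, Proposition B.2 and (B.4) give, for each $\delta>0$ and all small $\varepsilon$,
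$$\limsup_L\,\mathbb P\big(|L^{-1}\log Z-S_\varepsilon(\theta^\varepsilon)|>K_\delta\sqrt\varepsilon\big)\le\delta.\tag{C.5}$$
Taking $\delta=1/4$ shows that $S_\varepsilon(\theta^\varepsilon)$ is Cauchy as $\varepsilon\downarrow0$. Convergence in probability follows.

Lemma A.2 and (B.4) also give $\limsup_L|s_L-S_\varepsilon(\theta^\varepsilon)|\le K\sqrt\varepsilon$. For a general entry law, replacing $C$ by $\tilde C$ shifts $Gx$ by a vector of bounded norm that does not depend on $x$, with probability tending to one. Lemma A.2 covers this shift through the term $\sqrt qz$. Lemma C.1 therefore extends (C.5) to that law in the permutation-invariant case.

It remains to prove uniform integrability for Gaussian entries. By (A.1)–(A.3),
$$-K(L+\|G\|_F^2)-\mu H_2\le\log Z\le KL+\mu H_1,$$
where
$$H_1=-\min_{x\in\mathcal X_N}\max_{y\in\mathbf 1+\mathcal B_M}y\cdot Gx,\qquad H_2=\min_{x\in\mathbf 1+\mathcal B_N}\max_{y\in\mathcal Y_M}y\cdot Gx.$$
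Each $H_i/L$ is $K$-Lipschitz in $C$, and its median is at most $K$ by Lemma A.1. By (P4), the second moment of $L^{-1}\log Z$ is bounded. ∎

## D Uniform Priors: Proof of Theorem 1

### D.1 Reduction to One-Site Integrals

For $\ell>\max_ju_j$, let $J(\ell)=\beta M\ell-\sum_j\log(\beta(\ell-u_j))$. Let $\ell_*$ be its minimizer and put $w_j^*=\ell_*-u_j$. Then $\sum_j1/(\beta w_j^*)=M$.

Let $p$ be the density of a sum of independent exponential variables with rates $\beta w^*_j$. This sum has mean $M$ and variance in $[M,M^2]$. By (P3),
$$\int_{\mathcal Y_M}e^{\beta y\cdot u}dy=e^{J(\ell_*)}p(M),\qquad c/M\le p(M)\le1.\tag{D.1}$$
We also have $\ell_*-\max_ju_j\le1/\beta$. Moreover, $J'\le\beta M$ everywhere, and $J'\ge\beta M/2$ beyond $\ell_*+2/\beta$. Hence
$$\frac cMe^{-rJ(\ell_*)}\le\int_{\ell_*}^{\ell_*+1/M}e^{-rJ}d\ell\le\int e^{-rJ}d\ell\le Ke^{-rJ(\ell_*)}.\tag{D.2}$$

Fix $\chi\in C_c^\infty(0,\infty)$ and define
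$$e^{-V_\lambda(u)}=\int_{\mathbb R}e^{-\mu M\ell}\prod_j(\beta(\ell-u_j))_+^r\,e^{\lambda\chi(\ell-u_j)}d\ell.$$
By (D.1) and (D.2), $|V_0-V|\le K\log M$ uniformly in $u$. For small $|\lambda|$, the function $r\log w+\lambda\chi(w)$ has negative second derivative. By (P1), $V_\lambda$ is then convex. It lies within $KL$ of $V$, so it is admissible.

Let $g_{\varepsilon,\lambda}$ be (1) with two changes: $P(\theta)$ is replaced by $P(\theta-\varepsilon\mathbf 1)$, and $(\beta w)_+^r$ by $(\beta w)_+^re^{\lambda\chi(w)}$. It is smooth in all its variables and parameters, because the derivatives of the one-site terms grow at most polynomially in $z$. Also $\partial_m^2g_{\varepsilon,\lambda}>0$, and $\partial_\ell^2g_{\varepsilon,\lambda}<0$ because $\operatorname{Var}_zw<\Delta$ by (P2).

**Lemma D.1.** *For the uniform prior $p_0$ and the potential $V_\lambda$, the limit $\psi$ exists and $S_\varepsilon=\min_m\max_\ell g_{\varepsilon,\lambda}$.*

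*Proof.* The partition function $Z_{0,\theta}$ is the product of an $x$-integral and an $\eta$-average.

In the $x$-integral, tilt the coordinates by $e^{mx_i}$, choosing $m$ so that their means under the product measure sum to $N$. This gives
$$\exp\Big(\min_m\sum_i\Big[\log\int_0^\infty e^{-ax^2/2+(m+\sqrt bh_i)x}dx-m\Big]\Big)$$
times the density of the tilted sum at its mean. The variance of that sum is at most $N/a$. It is at least $c$, because some coordinate has mean at least $1$ and hence a field bounded below. By (P3), the density contributes a factor $e^{O(\log N)}$.

The $\eta$-average factorizes inside the $\ell$-integral. It becomes the integral of the exponential of a sum of $M$ i.i.d. concave functions of $\ell$.

By the law of large numbers and convexity, both normalized sums converge locally uniformly. The first limit tends to $+\infty$ as $|m|\to\infty$, and the second to $-\infty$ as $|\ell|\to\infty$. So the minimum converges, and Laplace's method applies to the integral. Finally, (B.4) turns convergence in probability into convergence of means. ∎

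By Proposition B.2, $g_{\varepsilon,\lambda}$ has exactly one stationary point for each $\varepsilon>0$ and small $|\lambda|$. We now pass to $\varepsilon=0$.

### D.2 Compactness

From now on, hats denote the right-hand sides of the last four equations in (3). The stationary points of $g_{\varepsilon,0}$ satisfy $\theta=\hat\theta+\varepsilon\mathbf 1$ and $\mathbb E\bar x=\mathbb E\bar y=1$. Write $s=\sqrt q$ and $t=\sqrt b$. Integration by parts gives, at all parameter values,
$$\mu\bar y=\frac{\langle w\rangle_z-\ell+sz}\Delta,\qquad n_x\mathbb E[z\bar x]=t\hat\Delta,\qquad n_y\mu\,\mathbb E[z\bar y]=s\hat a.\tag{D.3}$$
Put $t'=t/\mu$, $a'=a/\mu$, $m'=m/\mu$ and $\Delta'=\mu\Delta$.

**Lemma D.2.** *Let $\mu\ge\mu_0>0$ and $0\le\varepsilon\le\min(\mu^{-1},\mu^2)$. At any stationary point of $g_{\varepsilon,0}$,*
$$s,t',a',\Delta'\in[1/K,K],\qquad|m'|,|\ell|\le K,$$
*where $K$ depends only on $\gamma,r,\mu_0$.*

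*Proof.* Integration by parts and (P2) give
$$\bar x\ge\frac{(m'+t'z)_+}{a'},\quad\bar y\ge\frac{(sz-\ell)_+}{\Delta'},\quad0\le\partial_z\bar x\le\frac{t'}{a'},\quad0\le\partial_z\bar y\le\frac s{\Delta'}.\tag{D.4}$$
Jensen's inequality gives $s^2\ge n_x$ and $t'^2\ge n_y$. If $k\ge0$ and $\mathbb Ek=1$, Hölder's inequality gives $\mathbb E[zk]\le K(\mathbb Ek^2)^{1/3}$. Thus (D.3) implies
$$\Delta'\le Ks^{2/3},\qquad a'\le Kt'^{\,2/3}.\tag{D.5}$$

Next, integration by parts gives $\langle x(ax-m-tz)\rangle_z=1$ and $\langle w(w-\ell+sz)\rangle_z=(r+1)\Delta$. Averaging over $z$ and using (D.3), we obtain
$$a(\hat q+\hat\Delta)-b\hat\Delta=n_x(1+m),\qquad\hat a(q+\Delta)-\hat b\Delta=n_y(\mu\ell-r).$$
Subtract the second identity from the first. Since $\hat a\le n_y/\Delta$ and $\Delta\ge\varepsilon$,
$$n_x(1+m)-n_y(\mu\ell-r)=\varepsilon(\hat q+\hat b-2\hat a)\ge-2n_y.\tag{D.6}$$
In particular, $n_xm'\ge n_y\ell-K$.

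Suppose $\ell\ge0$. Then $m'\ge-K$, so (D.4) and $\mathbb E\bar x=1$ give $t'\le Ka'$. By (D.5), $t'\le K$. The Gaussian Poincaré inequality gives $\mathbb E\bar x^2\le1+(t'/a')^2$, so $s\le K$.

Suppose instead that $\ell\le0$. Then (D.4) and $\mathbb E\bar y=1$ give $s\le K\Delta'$. By (D.5), $s\le K$. Also $\mathbb E\bar y^2\le1+(s/\Delta')^2$, so $t'\le K$.

In both cases, (D.5) bounds $a'$ and $\Delta'$ from above. By (D.4), $m'\le a'$ and $\ell\ge-\Delta'$. Together with (D.6), this bounds $|m'|$ and $|\ell|$. A last use of (D.4) bounds $a'$ and $\Delta'$ from below. ∎

### D.3 Nondegeneracy

**Lemma D.3.** *Let $\rho\propto e^{-U}$ be one of the densities (2), with $U''\ge\kappa>0$, mean $\mathsf m$ and variance $\mathsf v$. Let $\phi$ be a polynomial of degree at most two, and let dots denote derivatives at $\delta=0$ under the tilt $e^{\delta\phi}$. Then*
$$\phi'(\mathsf m)\dot{\mathsf m}+\tfrac12\phi''\dot{\mathsf v}\ge\kappa\dot{\mathsf m}^2+\frac{\kappa\dot{\mathsf v}^2}{2\mathsf v}.$$
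*The inequality is strict if $U''>\kappa$ everywhere and $\phi$ is not constant.*

*Proof.* The left side equals $\operatorname{Var}\phi$. Put
$$k(x)=-\frac1{\rho(x)}\int_0^x(\phi-\langle\phi\rangle)\rho,$$
so that $\phi-\langle\phi\rangle=U'k-k'$. The function $k$ is smooth up to $0$, vanishes there, and grows at most polynomially. Boundary terms therefore vanish, and $\operatorname{Cov}(f,\phi)=\langle f'k\rangle$ for polynomials $f$.

In particular, $\dot{\mathsf m}=\langle k\rangle$ and $\dot{\mathsf v}=2\operatorname{Cov}(x,k)$. A second integration by parts and (P2) give
$$\operatorname{Var}\phi=\langle\phi'k\rangle=\langle U''k^2\rangle+\langle k'^2\rangle\ge\kappa\langle k\rangle^2+2\kappa\operatorname{Var}k.$$
By Cauchy–Schwarz, $\operatorname{Var}k\ge\dot{\mathsf v}^2/(4\mathsf v)$. Strictness follows from the term $\langle(U''-\kappa)k^2\rangle$. ∎

**Lemma D.4.** *The Hessian of $g$ is invertible at every stationary point.*

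*Proof.* Let dots denote a variation of $(a,t,s,\Delta,m,\ell)$ that preserves (3) to first order. We must show that it vanishes. Put $j=n_y-a\Delta$, so that $n_y\mathbb E\operatorname{Var}_zw=j\Delta$ and $j>0$. Also put
$$\Omega=\dot t\,(\dot t\Delta+t\dot\Delta)-\dot s\,(\dot sa+s\dot a).$$
Writing $\mathsf y=\mu\bar y$, Cauchy–Schwarz gives
$$n_x\mathbb E\dot{\bar x}^2\ge\dot s^2,\qquad n_y\mathbb E\dot{\mathsf y}^2\ge\dot t^2,\qquad\mathbb E[\dot{\mathsf v}^2/\mathsf v]\ge(\mathbb E\dot{\mathsf v})^2/\mathbb E\mathsf v.\tag{D.7}$$

Apply Lemma D.3 to $\rho^x_z$ with $\kappa=a$ and $\phi=(\dot m+\dot tz)x-\dot ax^2/2$. Average over $z$ and multiply by $n_x$. Using $\mathbb E\dot{\bar x}=0$, (D.3) and (D.7), we get
$$\Omega\ge\frac{\dot a\dot\Delta}2+\frac{a\dot\Delta^2}{2\Delta}=-\frac{\dot j\dot\Delta}{2\Delta}.\tag{D.8}$$

For $\rho^w_z$, take $\kappa=1/\Delta$ and $d=\ell-sz$. The variation of the exponent is
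$$\phi=\frac{\dot d\,(w-d)}\Delta+\frac{\dot\Delta\,(w-d)^2}{2\Delta^2}.$$
Here $\mathsf m=d+\Delta\mathsf y$, so $\phi'(\mathsf m)=\dot{\mathsf m}/\Delta-\dot{\mathsf y}$. Lemma D.3 becomes
$$-\dot{\mathsf y}\,(\dot\ell-\dot sz+\dot\Delta\mathsf y+\Delta\dot{\mathsf y})\ge\frac{\dot{\mathsf v}^2}{2\Delta\mathsf v}-\frac{\dot\Delta\dot{\mathsf v}}{2\Delta^2}.$$
Average over $z$ and multiply by $n_y$. Using $\mathbb E\dot{\mathsf y}=0$, (D.3) and (D.7), we get
$$-\Omega\ge\frac{\dot j\dot\Delta}{2\Delta}+\frac{\dot j^2}{2j}.\tag{D.9}$$

Adding (D.8) and (D.9) gives $0\ge\dot j^2/(2j)$, so equality holds throughout. For $\rho_z^w$ we have $U''=1/\Delta+r/w^2>\kappa$. Its function $\phi$ must therefore be constant for almost every $z$, which means $\dot\Delta=\dot s=\dot\ell=0$. The last two equations of (3) then give $\dot t=\dot a=0$. Finally, $\mathbb E\bar x=1$ gives $\dot m=0$. ∎

### D.4 Conclusion of the Proof

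By Lemma D.2, the stationary points of $g_{\varepsilon,0}$ have a limit point in $(0,\infty)^4\times\mathbb R^2$ as $\varepsilon\downarrow0$. This point solves (3).

By Lemma D.4 and the implicit function theorem, every solution of (3) continues smoothly in $\varepsilon$, $\lambda$ and the model parameters. Two distinct solutions would give two stationary points for small $\varepsilon>0$, contradicting Proposition B.2. The solution is therefore unique.

Let $g^\star_\lambda$ be the value of $g_{0,\lambda}$ along this continuation, and let $Z_\lambda=\int e^{-V_\lambda(Gx)}p_0(dx)$. Theorem 4 for admissible pairs gives, for small $|\lambda|$,
$$L^{-1}\log Z_\lambda\to g^\star_\lambda\ \text{ in probability},\qquad\partial_\lambda g^\star_\lambda\big|_{\lambda=0}=n_y\mathbb E\chi(W).\tag{D.10}$$
For Gaussian entries the convergence is also in $L^1$. Since $|\log Z_0-\log Z|\le K\log M$, the free-energy statements follow.

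For the payoff, fix $r$ and vary $\beta$. After the substitution $x\mapsto\beta x$, the quantity $\beta^{N-1}Z$ is the integral of one fixed log-concave function over the slice $\mathbf 1\cdot x=\beta N$. By (P1), $\log Z+(N-1)\log\beta$ is concave in $\beta$. Its normalized limit is smooth, so the derivatives converge in probability. The payoff formula now follows from
$$\partial_\beta\log Z=-r\langle Y\cdot GX\rangle,\qquad\partial_\beta g^\star=n_yr(1/\beta-\ell).\tag{D.11}$$
∎

## E The Maximizer's Strategy: Proof of Theorem 2

**Limit law.** Consider the probability measure on $(x,\ell)$ whose partition function is $Z_0$, and let $w_j=\ell-(Gx)_j$. The moment generating function of $\sum_j\chi(w_j)$ is $Z_\lambda/Z_0$. Fix $\delta>0$. By (D.10) and Chernoff's bound, with probability tending to one over $C$, this measure gives mass at most $e^{-cM}$ to
$$\Big|M^{-1}\sum_j\chi(w_j)-\mathbb E\chi(W)\Big|>\delta.$$
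By (D.1) and (D.2), its $x$-marginal is within a polynomial factor of the law of $X$. Also, given $x$, the interval $[\ell_*,\ell_*+1/M]$ has conditional mass at least $c/M$. Since $\chi$ is Lipschitz, the exponential bound transfers to $w_j^*$ under the law of $X$, with $2\delta$ in place of $\delta$. As $\chi$ was arbitrary and $W>0$, the empirical law of the $w_j^*$ converges weakly in probability to the law of $W$.

Given $X$, the vector $Y$ consists of independent exponential variables with rates $\beta w_j^*$, conditioned to sum to $M$. Delete a coordinate whose rate is at most $1$. By (D.1), the law of the remaining coordinates has density at most $KM$ with respect to their product law. Hoeffding's inequality then shows that the empirical law of $Y$ converges to that of $\mathcal E/(\beta W)$.

**Tail.** With $d=\ell-\sqrt qz$, the density of $W$ is $w^rk(w)$, where
$$k(w)=\mathbb E_z\frac{e^{(wd-w^2/2)/\Delta}}{\int_0^\infty v^re^{(vd-v^2/2)/\Delta}dv}.$$
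The denominator is at least $c(1+|d|)^{-r-1}$. By dominated convergence, $k(w)\to k(0)\in(0,\infty)$ as $w\downarrow0$. Hence
$$\mathbb P(Y_\infty>y)=\mathbb Ee^{-\beta yW}\sim k(0)\,\Gamma(r+1)\,(\beta y)^{-1-r}.$$
This proves part 1. For $r\le1$ we get $\mathbb EY_\infty^2=\infty$. Part 2 follows by testing the empirical law against $\min(y^2,R)$ and letting $R\to\infty$.

**Boundedness for $r>1$.** Let $\bar Y$ be the conditional mean of $Y$ given $X$. The function $\log Z(\omega)$ is concave, so its Laplacian at $0$ is nonpositive. This says
$$r\big(\langle|\bar Y|^2\rangle-|\langle Y\rangle|^2\big)\le\langle|Y-\bar Y|^2\rangle.$$
Given $X$, each $Y_j$ is nonnegative and log-concave. By (P3), the right side is at most $\langle|\bar Y|^2\rangle$. Thus, for every payoff matrix,
$$\langle|Y|^2\rangle\le2\langle|\bar Y|^2\rangle\le\frac{2r}{r-1}|\langle Y\rangle|^2.$$
Finally, $\nabla\log Z(0)=-\mu\langle Y\rangle$. Lemmas A.1 and A.2 give $|\langle Y\rangle|^2\le K_\delta L$ with probability at least $1-\delta$. Markov's inequality proves part 3. ∎

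## F Zero-Temperature Limit: Proof of Theorem 3

**Comparison with the Nash value.** Work on the event of Lemma A.1, where $|E_0|\le KL$. By the minimax theorem, there are $x^0\in\mathbf 1+\mathcal B_N$ and $y^0\in\mathbf 1+\mathcal B_M$ with
$$\max_j(Gx^0)_j\le K,\qquad y^0\cdot Gx\ge-KL\quad(x\in\mathcal X_N).$$
Let $(x^\star,y^\star)$ be an equilibrium and let $0<\kappa<1$.

For an upper bound on $F$, restrict the outer integral to $(1-\kappa)x^\star+\kappa(x^0+\mathcal D)$ and use (A.3). For a lower bound, restrict the inner integral to $(1-\kappa)y^\star+\kappa(y^0+\mathcal B_M)$ and use Jensen's inequality. Both simplices have volume at most $e^{KL}$, so
$$|F-E_0|\le KL\big(\kappa+\beta_*^{-1}\log(2/\kappa)\big),$$
with $K$ independent of the temperatures.

Take $\kappa=1/\beta_*$. By Theorem 1 for Gaussian entries, $\nu$ has a limit as $\beta_*\to\infty$, with the stated rate. By Theorem 1 for a general law, $E_0/L$ converges in probability to the same limit.

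**Identification of the limit.** Take $r=1$ and let $\beta=\mu\to\infty$. By Lemma D.2, the parameters $s,t',a',\Delta',m',\ell$ converge along a subsequence. The densities (2) concentrate at their modes, so
$$\bar x\to\frac{(m'+t'z)_+}{a'},\qquad\bar y\to\frac{(sz-\ell)_+}{\Delta'}.$$
The Lipschitz bounds in (D.4) allow us to pass to the limit in the Gaussian averages.

Set $\alpha_x=m'/t'$ and $\alpha_y=-\ell/s$. Equations (3), (D.3) and (D.6) give
$$s^2=n_xQ(\alpha_x),\qquad t'^2=n_yQ(\alpha_y),$$
$$n_x\Phi(\alpha_x)=a'\Delta'=n_y\Phi(\alpha_y),\qquad n_xm'=n_y\ell.$$
These imply (4), and they give $n_y\ell=\gamma^{1/4}\alpha_x\sqrt{Q(\alpha_y)}$.

To prove uniqueness, let $R(\alpha)=\mathbb E[(z+\alpha)^2\mid z+\alpha>0]$. This is strictly increasing, because the conditional laws form an exponential family on $(0,\infty)$. The identity $\mathbb E(z+\alpha)_+^2=\alpha\,\mathbb E(z+\alpha)_++\Phi(\alpha)$ gives
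$$\frac{\alpha}{\sqrt{\Phi(\alpha)Q(\alpha)}}=R(\alpha)^{1/2}-R(\alpha)^{-1/2}.$$
Given the first equation of (4), the second is therefore equivalent to $R(\alpha_x)R(\alpha_y)=1$. The first makes $\alpha_y$ increasing in $\alpha_x$, while the second makes it decreasing. So the solution is unique, and $\ell$ converges without passing to a subsequence.

Finally, (D.11) gives $g^\star/\beta\to-n_y\lim\ell$. Thus $\nu=-\sqrt\sigma\,g^\star/\beta\to\nu_0$. ∎

## G Mathematical Preliminaries

**(P1) Prékopa's theorem** (see [17]). Marginals of log-concave functions are log-concave.

**(P2) Brascamp–Lieb inequality** [17]. Suppose a probability measure on an affine subspace has density $e^{-|p|^2/2}$ times a log-concave function. Then
$$\operatorname{Var}k\le\langle|\nabla k|^2\rangle,\qquad\langle e^{v\cdot p}\rangle\le e^{v\cdot\langle p\rangle+|v|^2/2}.$$
The second bound follows by applying the first to linear tilts. For a density $e^{-U}$ on an interval with $U''>0$, one has $\operatorname{Var}k\le\langle k'^2/U''\rangle$.

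**(P3) One-dimensional log-concave laws** [18, 19]. A log-concave density with standard deviation $s$ takes a value in $[1/(8s),1/s]$ at its mean. A nonnegative log-concave random variable has variance at most the square of its mean.

**(P4) Standard concentration tools** [20, 21].

- A locally Lipschitz function $k$ of a standard Gaussian vector satisfies $\|k-\mathbb Ek\|_n\le K_n\|\nabla k\|_n$ for $n\ge2$, with $K_2=1$.
- For independent random vectors $v_j$, independent signs $\epsilon_j$ and a bounded set $T$,
$$\mathbb E\sup_{x\in T}\Big|\sum_j\big(|v_j\cdot x|-\mathbb E|v_j\cdot x|\big)\Big|\le4\,\mathbb E\sup_{x\in T}\Big|\sum_j\epsilon_jv_j\cdot x\Big|.$$
- An $N\times M$ matrix with i.i.d. bounded centered entries has expected squared operator norm at most $K(N+M)$.
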